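# THE PRICE OF MINIMAL TRACEABILITY: FEWEST BOUNDARIES VERSUS SHORTEST TRANSCRIPTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A binary decision computed by a hyperplane tree has a unique smallest family of cuts that reproduces it almost everywhere. We bound how much a transcript can grow when it is confined to that family. Call a decision rectilinear if these cuts are axis-parallel in some linear coordinates. Every rectilinear decision with an oblique tree of $s$ leaves has a tree on its smallest family with $\exp(O(\sqrt s\log^8 s))$ leaves. An explicit union of disjoint boxes, in dimension $O(s)$, requires $2^{\Omega(\sqrt s)}$ leaves. Oblique splits can therefore give a superpolynomial saving when no part of the decision boundary is oblique, and the square root in the exponent is optimal. The upper bound rests on a decomposition theorem: a signed sum of convex polyhedra that is constant on the cells of a grid is a signed sum of quasi-polynomially many boxes. Without rectilinearity, the worst-case growth over all dimensions is $2^{\Theta(s)}$, already for trees with $O(\log s)$ removable cuts. For rectilinear decisions presented by circuits of $g$ gates, with each cut read at no cost, the worst case is $g^3$ gates up to logarithmic factors.

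## 1 INTRODUCTION

An exact explanation of a predictor has a vocabulary and a length. The vocabulary lists the threshold tests that a reader must understand, and the length measures the tree or circuit that combines them. Tree compression minimizes length over inherited splits (Vidal & Schiffer, 2020), while oblique trees admit further directions in order to become shorter (Murthy et al., 1994).

Anonymous (2027) minimizes the number of distinct tests, called the traceability budget $K$. That paper shows that a fitted tree or circuit can be rewritten using only the cuts that carry a piece of its decision boundary, and that all of those cuts are needed. It leaves the joint frontier of budget and circuit size unsolved. We study the minimum-budget end of that frontier, for trees as well as circuits.

The question is most delicate when the boundary is already axis-parallel. The familiar argument for oblique splits uses a diagonal boundary, which no finite axis-parallel tree represents. For a union of boxes, every oblique cut is unnecessary for representation. Such a cut can still tell a tree which necessary cuts to read next.

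Our results have three parts. First, we determine the largest possible saving for axis-parallel boundaries, up to logarithmic factors in the exponent. Second, we show that unrestricted boundaries permit a strictly larger saving, doubly exponential in the number of extra cuts. Third, we give nearly matching gate bounds for axis-parallel boundaries. The main technical result is the upper bound in the first part.

Several earlier results are close. Snir (1982) showed that linear tests can reduce the depth of a problem defined by simple comparisons. Paterson & Yao (1990) proved lower bounds for space partitions confined to the planes of the input facets, and our unrestricted example is in that spirit. Our axis-parallel example embeds the Sink function of Chattopadhyay et al. (2020). Its hardness for ordinary trees is known; what we add is an extension to $\mathbb R^m$ with a small oblique tree. Chattopadhyay et al. (2025) show that a *monotone* Boolean function that is a short linear combination of conjunctions has a quasi-polynomial tree, and they note that Sink rules this out in general. Proposition 7 bounds the general case and shows that Sink is essentially extremal. Its proof adapts the hitting-set method that Knop et al. (2021) developed for conjunctions without negations.

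Table 1 collects the bounds. All proofs are in Appendix A.

## 2 A TRANSCRIPT HAS TWO COSTS

We work on $\mathbb R^m$ and identify functions that agree Lebesgue-almost everywhere. A *cut* is an affine hyperplane, and its *direction* is its normal line. An *atom* is the indicator of either side of a cut. A *tree* tests one atom at each internal node and has leaves labeled 0 or 1. A *circuit* applies gates from $\{\neg,\wedge_2,\vee_2\}$ to atoms and constants. Trees and circuits are both called *transcripts*.

Let $f$ have a finite transcript. A cut is *essential* for $f$ if it bisects a ball on whose two halves $f$ takes different constant values. Write $K$ for the number of essential cuts. We use one fact from Anonymous (2027, Proposition 13): every transcript of $f$ contains every essential cut, and $f$ is constant on each open cell of the essential arrangement. In particular, a tree with $s$ leaves has $K\le s-1$.

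**Definition 1 (Length at minimum budget).** Let $L_K(f)$ be the least number of leaves of a tree for $f$ that uses only essential cuts. Let $G_K(f)$ be the least number of gates of a circuit for $f$ that uses only essential cuts. The decision is *rectilinear of rank $d$* if its essential cuts have $d$ distinct directions and these are linearly independent.

A linear change of coordinates makes the essential cuts of a rectilinear decision axis-parallel. Its transcripts may still use other directions. When they do not, a standard rounding argument settles the frontier.

**Proposition 2 (Free elimination).** *If the distinct directions of all cuts in a transcript are linearly independent, its inessential cuts can be removed without increasing its number of leaves or gates.*

For an axis-parallel decision, $L_K(f)$ is therefore the size of the smallest axis-parallel tree, whatever thresholds that tree may use.

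## 3 THREE PRICES OF THE MINIMUM BUDGET

Table 1: Worst-case length at minimum budget, over all dimensions.

| Linearly independent directions | $L_K$, given $s$ leaves | $G_K$, given $g$ gates |
|---|---|---|
| Those of all presented cuts | at most $s$ | at most $g$ |
| Those of the essential cuts | $\exp(s^{1/2+o(1)})$ | between $\Omega(g^3/\log g)$ and $O(g^3\log g)$ |
| No assumption | $2^{\Theta(s)}$ | $\Omega(g^3/\log g)$; order not determined |

**Theorem 3 (Square-root law for rectilinear decisions).**

*(i) If a rectilinear decision $f$ of rank $d$ has a tree with $s\ge2$ leaves, then for an absolute constant $C$,*
$$L_K(f)\le \exp\big(C\sqrt d\,\log^8 s\big)\le \exp\big(C\sqrt s\,\log^8 s\big).$$

*(ii) For every $n\ge8$ there is a union of $n$ disjoint axis-parallel boxes in dimension $\binom n2$ whose indicator $f$ has a tree with at most $2n^2$ leaves, while $L_K(f)\ge2^{n-1}$. Under an explicit absolutely continuous law, every axis-parallel tree with at most $2^{n/4-2}$ leaves disagrees with $f$ with probability at least $1/8$.*

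Part (ii) shows that neither square root in part (i) can be replaced by a smaller power. Its small tree uses only normals with entries in $\{-1,0,1\}$. The next result shows that part (i) needs rectilinearity.

**Theorem 4 (Unrestricted elimination).**

*(i) If $f$ has a tree with $s$ leaves and $j$ distinct inessential cuts, then $L_K(f)\le\min\{3^{s/3},\,s^{2^j}\}$.*

*(ii) For every $j\ge1$, some decision $f$ in dimension $2^j+j$ has a tree with $3\cdot2^j+2j$ leaves and $j$ inessential cuts, while $L_K(f)\ge2^{2^j}$.*

Removing one cut can thus at most square the size of a tree. Removing logarithmically many can raise it from $s$ to $2^{(1/3-o(1))s}$.

## 4 WHAT LIMITS THE GAIN FROM OBLIQUE CUTS

Theorem 3(i) has a geometric step and a combinatorial step. Both concern functions on a *grid* $\Gamma=\prod_i\{0,\dots,k_i\}$. This grid indexes the cells made by $k=\sum_i k_i$ axis-parallel cuts, with $k_i$ of them on coordinate $i$. A *grid box* is a product of nonempty integer intervals in $\Gamma$.

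**Proposition 5 (Polyhedra to boxes).** *Let $k$ axis-parallel cuts subdivide an open, possibly unbounded box $Q\subseteq\mathbb R^m$. Suppose that a real linear combination of the indicators of $s\ge1$ convex polyhedra is almost everywhere constant on each cell. Then the induced grid function is a linear combination of at most $(k+1)^{\lfloor\log_{3/2}s\rfloor}$ grid-box indicators.*

The bound depends neither on the dimension nor on the number of facets of the polyhedra. Its coefficients may be negative, so it does not supply a cover of either decision class by boxes. To obtain a tree, we first find a subgrid on which the decision is constant.

**Lemma 6 (A constant subgrid).** *Let $\Gamma$ have at most $d\ge1$ coordinates. Let $\varphi:\Gamma\to\{0,1\}$ be a constant plus a linear combination of at most $N\ge1$ grid-box indicators. Put*
$$q=\lceil\log_2(N+1)\rceil,\qquad \kappa=20q^2\sqrt{d\ln(2d+2)}.$$
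*Then $\varphi$ can be made constant by fixing at most $\kappa$ coordinates.*

**Proposition 7 (Boxes to trees).** *In the setting of Lemma 6, if the grid has $k$ cuts, then $\varphi$ has a tree on those cuts with at most $(k+1)^{1+4\kappa\ln N}$ leaves.*

Proposition 7 also applies to the Boolean cube. Every Boolean function of $d$ bits that is a linear combination of $N$ conjunctions of literals has a decision tree of size
$$\exp\!\big(O(\sqrt d\,\log^{3/2}(2d)\log^3(2N))\big).$$
Sink has $N=O(\sqrt d)$ and requires size $2^{\Omega(\sqrt d)}$.

## 5 CIRCUITS PAY A CUBIC PRICE ON RECTILINEAR DECISIONS

A circuit can evaluate an oblique test at a rounded input by doing arithmetic on the essential atoms. Classical facts about threshold functions show that this simulation is nearly optimal.

**Theorem 8 (Gate cost of the minimum budget).**

*(i) Suppose that a rectilinear decision $f$ has a circuit with $g\ge2$ gates in which $j$ cuts are parallel to no essential cut. Then $G_K(f)\le g+O(jK^2\log(K+2))$. In particular, $G_K(f)=O(g^3\log g)$.*

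*(ii) For all sufficiently large $n$ and all $1\le j\le n$, some axis-parallel decision $f$ has a circuit with $O(n)$ gates, $O(n)$ axis-parallel cuts and at most $j$ other cuts, while $G_K(f)=\Omega(jn^2/\log n)$.*

## 6 WHAT THE BOUNDS ESTABLISH

Once a vocabulary represents a decision, adding directions cannot lower its budget. Theorem 3 shows that the added directions can nevertheless shorten its tree superpolynomially. For axis-parallel decisions, it also limits the gain from every possible addition of linear tests.

The lower bounds use growing dimension. For trees this is necessary, since counting cells gives $L_K(f)\le(K+1)^m$. The upper bounds assert existence, and we claim no efficient procedure for finding the trees. Reading an atom is free, as in Anonymous (2027). This convention matters in Theorem 8(ii), whose normals may have large coefficients. We have not determined the logarithmic factors in Theorems 3 and 8, or the gate cost without rectilinearity.

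## 7 CONCLUSION

The transcript with the fewest boundaries need not be short. For a tree with $s$ leaves, reaching the minimum budget is free when all presented directions are independent. The worst case is $\exp(s^{1/2+o(1)})$ leaves when only the essential directions are independent, and $2^{\Theta(s)}$ leaves in general. An audit over a linearly dependent vocabulary should therefore report length together with budget.

## A PROOFS OF THE RESULTS IN THE MAIN TEXT

Besides the fact quoted in Section 2, we use three published results.

- **(F1)** If a Boolean function has real degree at most $q$, then at each input at most $2q^2$ single-bit changes alter its value (Nisan & Szegedy, 1994).
- **(F2)** Every linear threshold function of $n$ bits has a representation with integer coefficients of $O(n\log(n+2))$ bits (Muroga, 1971).
- **(F3)** There are at least $2^{n(n-1)/2}$ linear threshold functions of $n$ bits (Muroga, 1971).

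### A.1 Proof of Proposition 2 (Free elimination)

*Proof.* First let $T$ be any transcript of a decision $f$ whose essential cuts are axis-parallel. The essential thresholds divide axis $i$ into open intervals. Choose one point in each interval, and let $\pi_i(x_i)$ be the point chosen in the interval containing $x_i$. Choose the points generically, so that none of the finitely many values of $\pi=(\pi_1,\dots,\pi_m)$ lies on a cut of $T$. Then $T$ is constant near $\pi(x)$, and $x$ and $\pi(x)$ lie in the same essential cell. Hence
$$T\circ\pi=f\quad\text{almost everywhere}.\tag{1}$$

Under the hypothesis of the proposition, choose coordinates in which all cuts of $T$ are axis-parallel. Since $\pi_i$ is nondecreasing, each atom of $T$ composed with $\pi$ is an essential atom or a constant. Substitute these for the atoms of $T$, and bypass constant tests in a tree. □

### A.2 Proof of Proposition 5 (Polyhedra to boxes)

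*Proof.* Let $\beta(s,k)$ be the largest number of boxes needed with at most $s$ polyhedra and at most $k$ cuts. Then $\beta(0,k)=0$ and $\beta(s,0)\le1$. We show that for $k\ge1$,
$$\beta(s,k)\le\beta(s,k-1)+\beta(\lfloor2s/3\rfloor,k-1).\tag{2}$$

We may assume that the polyhedra are closed and full-dimensional and that there is a cut. Choose a coordinate $i$ with $k_i\ge1$, and let $t$ be its largest threshold. Write points as $(x_i,x')$ and grid points as $(z_i,z')$. Suppose that $a$ of the polyhedra lie in $\{x_i\le t\}$, that $b$ lie in $\{x_i\ge t\}$, and that the remaining $c$ have interior points on both sides. Thus $a+b+c=s$.

For a polyhedron $P$, put $P_t=\{x':(t,x')\in P\}$. For almost every $x'$, the limits of $\mathbf 1_P(x_i,x')$ as $x_i\uparrow t$ and as $x_i\downarrow t$ are
$$(\mathbf 1_{P_t},0),\qquad(0,\mathbf 1_{P_t}),\qquad(\mathbf 1_{P_t},\mathbf 1_{P_t})$$
in the three respective cases. Indeed, both limits vanish outside $P_t$, and the boundary of $P_t$ in $\mathbb R^{m-1}$ is null. An interior point of $P_t$ gives a relative interior point of a facet of $P$ in the first two cases, and an interior point of $P$ in the third.

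Let $\varphi$ be the grid function, and define three further grid functions.

- $\varphi_{\rm low}$ is the restriction of $\varphi$ to $z_i<k_i$. It is realized on $Q\cap\{x_i<t\}$ by at most $s-b$ polyhedra.
- $\varphi_{\rm top}(z')=\varphi(k_i,z')$. Taking limits from above realizes it by at most $s-a$ cylinders $\mathbb R\times P_t$.
- $\Delta(z')=\varphi(k_i,z')-\varphi(k_i-1,z')$. Subtracting the two limits cancels the crossing polyhedra, so at most $s-c$ cylinders realize it.

Each satisfies the hypothesis with at most $k-1$ cuts. Moreover,
$$\varphi(z)=\mathbf 1\{z_i<k_i\}\,\varphi_{\rm low}(z)+\mathbf 1\{z_i=k_i\}\,\varphi_{\rm top}(z'),\tag{3}$$
$$\varphi(z)=\varphi_{\rm low}(\min\{z_i,k_i-1\},z')+\mathbf 1\{z_i=k_i\}\,\Delta(z').\tag{4}$$
In either identity, each box in a representation of a function on the right contributes one box of $\Gamma$. One of $a,b,c$ is at least $s/3$. Use (3) if it is $a$ or $b$, and (4) if it is $c$. This proves (2).

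For $s=1$, (2) gives $\beta(1,k)\le1$. For $s\ge2$, put $\rho=\lfloor\log_{3/2}s\rfloor\ge1$. Induction on $k$ gives $\beta(s,k)\le k^\rho+k^{\rho-1}\le(k+1)^\rho$. □

### A.3 Proof of Lemma 6 (A constant subgrid)

The *scope* of a grid box is the set of coordinates on which its interval is proper. A proper interval omits at least one of the two extreme values of its coordinate. Step 1 below is the wide-term argument of Clegg et al. (1996). The use of (F1) in Step 3 follows Knop et al. (2021).

*Proof.* Put $w=q^{-1}\sqrt{d/\ln(2d+2)}$.

**Step 1: remove wide boxes.** Call a box wide if its scope has more than $w$ unfixed coordinates. While wide boxes remain, some coordinate lies in the scope of at least a fraction $w/d$ of them. Fixing it at a suitable extreme value makes at least a fraction $w/(2d)$ of them vanish. No scope grows. After at most
$$1+\frac{2d}{w}\ln N\le1+\frac{2dq}{w}\tag{5}$$
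steps, the restricted function $\psi$ is a constant plus a combination of at most $N$ boxes, each with scope of size at most $w$.

**Step 2: count minimal blocks.** Fix any point $z$ of the remaining grid. Call a set $S$ of coordinates a *block* if some point $x^S$, differing from $z$ exactly on $S$, has $\psi(x^S)\ne\psi(z)$. Let $\mathcal M$ be the family of inclusion-minimal blocks. If a set of coordinates meets every member of $\mathcal M$, fixing those coordinates as in $z$ makes $\psi$ constant. We may assume that $\mathcal M$ is nonempty.

Take $S\in\mathcal M$. For $y\in\{0,1\}^S$, start from $z$ and replace $z_i$ by $x^S_i$ whenever $y_i=1$. On this cube, minimality gives
$$\psi-\psi(z)=\pm\prod_{i\in S}y_i.\tag{6}$$
For a box $B$, let $A(B)$ be the set of coordinates at which $z$ lies outside the interval of $B$. This set does not depend on $S$. On the cube, $\mathbf 1_B$ either vanishes or equals
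$$\prod_{i\in A(B)}y_i\prod_{i\in A'}(1-y_i),\tag{7}$$
where $A(B)$ and $A'$ are disjoint subsets of $S$ inside the scope of $B$. The constant term has the same form with both sets empty. Comparing degrees gives $|S|\le w$.

Now expand in the variables $1-y_i$. The right side of (6) has $2^{|S|}$ monomials, whereas (7) has $2^{|A(B)|}$. There are at most $N+1\le2^q$ terms, so one of them has $A(B)\subseteq S$ and $|S\setminus A(B)|\le q$. Consequently,
$$|\mathcal M|\le(N+1)(d+1)^q\le(2d+2)^q.\tag{8}$$

**Step 3: hit the minimal blocks.** Put $r=4q^2$. We claim that for every nonempty $\mathcal M'\subseteq\mathcal M$, some coordinate belongs to at least a fraction $1/(4rw)$ of its members.

Suppose otherwise, and draw $S_1,\dots,S_r$ independently and uniformly from $\mathcal M'$. A fixed set of at most $w$ coordinates meets a given draw with probability at most $1/(4r)$. The expected number of draws that meet another draw is therefore less than $r/4$. By Markov's inequality, with probability greater than $1/2$, more than $r/2$ draws meet no other draw. The probability that some scope meets more than $q$ draws is at most
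$$N\binom r{q+1}(4r)^{-(q+1)}\le N4^{-(q+1)}<\tfrac14.$$

Hence there are more than $2q^2$ pairwise disjoint blocks such that each scope meets at most $q$ of them. Give each of these blocks $S$ one bit, which switches its coordinates from $z$ to $x^S$. Each box depends on at most $q$ of the bits, so $\psi$ becomes a Boolean function of degree at most $q$. At the zero input, every single-bit change alters its value. This contradicts (F1) and proves the claim.

Greedy selection and (8) now give a set meeting all of $\mathcal M$ of size at most $1+16q^3w\ln(2d+2)$. Adding (5), the total number of fixed coordinates is at most
$$2+18q^2\sqrt{d\ln(2d+2)}\le\kappa.\qquad\square$$

### A.4 Proof of Proposition 7 (Boxes to trees)

Tsang et al. (2013) use a constant restriction to reduce Fourier sparsity. Box representations are not unique, and our argument uses a shortest one. The final leaf count is that of Ehrenfeucht & Haussler (1989).

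*Proof.* For a restriction $\psi$ of $\varphi$ to a grid box, let $N(\psi)$ be the least number of boxes in a representation of $\psi$, with the constant term free. Restriction cannot increase this number, and it is zero exactly for constant functions.

Suppose that $\psi$ is nonconstant, and take a shortest representation. By Lemma 6, some assignment to a set $Z$ of at most $\kappa$ coordinates makes $\psi$ constant. Write
$$\psi=c_0+\psi_1+\psi_2,$$
where $\psi_1$ collects the $u$ boxes whose scopes meet $Z$, and $\psi_2$ collects the others. Substituting the assignment leaves $\psi_2$ unchanged. Hence $\psi_2$ equals a constant minus the substituted $\psi_1$, which is a combination of at most $u$ boxes. This gives a representation of $\psi$ with at most $2u$ boxes, so $u\ge N(\psi)/2$.

Some coordinate of $Z$ therefore lies in at least $N(\psi)/(2\kappa)$ scopes. One of its extreme values is omitted by at least $N(\psi)/(4\kappa)$ boxes. Test the cut that separates this value from the other values, and recurse on both branches until the function is constant.

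On the branch containing the chosen extreme value, $N(\psi)$ is multiplied by at most $1-1/(4\kappa)$. On the other branch it does not increase. Every path thus takes at most $\rho=\lfloor1+4\kappa\ln N\rfloor$ branches of the first kind. It has length at most $k$, since no cut repeats. A leaf is determined by the positions of these branches along its path, so there are at most $\sum_{i\le\rho}\binom ki\le(k+1)^\rho$ leaves. □

### A.5 Proof of Theorem 3 (Square-root law for rectilinear decisions)

*Proof.* (i) A constant decision needs one leaf, so assume $d\ge1$. Choose coordinates in which the essential cuts are axis-parallel. We have $d\le K<s$. The decision is the sum of the indicators of its positive leaves, which are convex polyhedra. Proposition 5 represents it on the essential grid by $N$ boxes with $\log(N+1)=O(\log^2s)$.

Discard the grid coordinates that have a single value. Then $\kappa=O(\sqrt d\log^{9/2}s)$, and Proposition 7 gives
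$$\ln L_K(f)\le(1+4\kappa\ln N)\ln s=O(\sqrt d\log^{15/2}s).$$

(ii) Use coordinates $x_{ab}$ for $1\le a<b\le n$, and write $x_{ba}=-x_{ab}$. Let $Q=[-1,1]^{\binom n2}$ and
$$B_a=\{x\in Q: x_{ab}\ge1-1/n\text{ for all }b\ne a\}.$$
These boxes are disjoint. Let $f$ indicate their union.

*The small tree.* Every point of $B_a$ passes the test
$$O_a:\quad\sum_{b\ne a}x_{ab}\ge n-2+1/n.$$
A point of $Q$ that passes $O_a$ has $x_{ab}\ge1/n$ for every $b\ne a$. Since $x_{ba}=-x_{ab}$, no point of $Q$ passes two of these tests.

The tree first checks membership in $Q$ and then tries $O_1,\dots,O_n$ in order. It rejects if all of them fail. At the first success $O_a$, it decides by checking the $n-1$ remaining inequalities of $B_a$. It has $n(n-1)+n+n(n-1)$ internal nodes, and so at most $2n^2$ leaves.

*The exact lower bound.* Fix all magnitudes $|x_{ab}|$ in $(1-1/n,1)$ and let the signs vary. Call $a$ a *sink* if $x_{ab}>0$ for every $b\ne a$. Then $f=1$ exactly when there is a sink. Each leaf of an axis-parallel tree meets the cube of signs in a subcube or not at all. If the tree computes $f$ almost everywhere, it is correct on all sign patterns for almost every choice of magnitudes. Fix such a choice.

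A subcube containing no pattern with a sink must fix, for each $a$, some $x_{ab}$ to be negative. One coordinate can do this for only one of its two indices. The subcube therefore has uniform measure at most $2^{-n}$. Patterns without a sink have measure $1-n2^{1-n}$, so there are at least $2^n-2n\ge2^{n-1}$ leaves.

*The approximate lower bound.* Draw the magnitudes independently and uniformly from $(1-1/n,1)$. Independently, draw the signs from $(U+V)/2$. Here $U$ is uniform, while $V$ makes a uniformly chosen index a sink and leaves the other signs uniform. Condition on the magnitudes.

In a tree with at most $2^{n/4-2}$ leaves, those fixing more than $n/4$ signs have total $U$-measure at most $1/4$. For every other leaf, at least $n/2$ indices occur in no fixed coordinate. Its $V$-measure is therefore at least half its $U$-measure. If the tree accepts with $U$-probability $\alpha$, it rejects with $V$-probability at least $(3/4-\alpha)/2$. Its error is at least
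$$\tfrac12\Big(\alpha-n2^{1-n}+\tfrac12\big(\tfrac34-\alpha\big)\Big)\ge\tfrac12\big(\tfrac38-\tfrac1{16}\big)>\tfrac18.\qquad\square$$

### A.6 Proof of Theorem 4 (Unrestricted elimination)

*Proof.* (i) We first give a merging rule. Let $\Omega$ be open and convex, and let $H$ be an inessential cut. Suppose that trees on essential cuts, with $L_1$ and $L_2$ leaves, compute $f$ on the two sides of $H$ within $\Omega$. Attach a copy of the second tree to every leaf of the first.

Let $R$ be the open region of a resulting leaf, intersected with $\Omega$. The decision is constant on each side of $H$ within $R$. If both sides are nonempty, then $R$ contains a ball centered on $H$, and the two constants agree because $H$ is inessential. The leaf can therefore be labeled correctly. Thus $L_1L_2$ leaves suffice on $\Omega$.

For the bound $s^{2^j}$, test all $j$ inessential cuts first. On each of the at most $2^j$ resulting regions, the given tree reduces to a tree on essential cuts with at most $s$ leaves. Merge these trees from the bottom up.

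For the bound $3^{s/3}$, process the given tree from the bottom up, working in the region of each node. A leaf has value 1, an essential node adds the values of its children, and an inessential node multiplies them. The value at the root bounds $L_K(f)$.

A formula built from $s$ ones by addition and multiplication has value at most $3^{s/3}$. This classical observation of Selfridge follows by induction. Products preserve the bound, and a sum of two integers that are each at least 2 is at most their product. Adding 1 to a value of at least 3 multiplies it by at most $4/3<3^{1/3}$. The remaining sums $1+1$ and $1+2$ use at least two and three ones, respectively, and satisfy the bound.

(ii) Let $\Sigma=\{-1,1\}^j$. Use coordinates $u\in\mathbb R^j$ and $y\in\mathbb R^\Sigma$, and put $\ell_\sigma(u)=\langle\sigma,u\rangle-j+\tfrac12$. Define
$$f(u,y)=1\iff u\in[-1,1]^j\ \text{ and }\ |y_\sigma|\le\ell_\sigma(u)\text{ for some }\sigma\in\Sigma.$$
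On the cube, $|\ell_\sigma|<2j$, and $\ell_\sigma(u)\ge0$ forces $\sigma_iu_i\ge1/2$ for all $i$. A tree can therefore check the cube, read $\sigma=\operatorname{sign}u$, and test the two inequalities $\ell_\sigma\pm y_\sigma\ge0$. It has $2j+3\cdot2^j$ leaves.

The cuts $u_i=\pm1$ and $\ell_\sigma\pm y_\sigma=0$ suffice to express $f$. Each supports a facet of one of the disjoint closed polyhedra that form the positive region. They are thus exactly the essential cuts, and the $j$ cuts $u_i=0$ are inessential.

For $\tau\in\{-1,1\}^\Sigma$, let $p_\tau$ have $u=0$ and $y_\sigma=2j\tau_\sigma$ for all $\sigma$. Then $f(p_\tau)=0$. Given $\sigma$, change $u$ to $(1-\frac1{4j})\sigma$ and $y_\sigma$ to 0. The new point has $\ell_\sigma=1/4$ and decision 1. Neither point lies on an essential cut, and the only essential cut separating them is $\ell_\sigma-\tau_\sigma y_\sigma=0$.

In a tree on essential cuts, the path of $p_\tau$ must therefore test this cut for every $\sigma$, and it takes the negative side. If $\tau'_\sigma\ne\tau_\sigma$, then $p_{\tau'}$ lies on the positive side. The $2^{2^j}$ points $p_\tau$ thus reach distinct leaves. □

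### A.7 Proof of Theorem 8 (Gate cost of the minimum budget)

*Proof.* (i) Choose coordinates in which the essential cuts are axis-parallel, and apply (1). An atom parallel to an essential cut becomes an essential atom or a constant.

Each $\pi_i$ is a step function, and hence an affine function of the essential atoms. Each of the other $j$ cuts therefore becomes a linear threshold function of $K$ bits. By (F2), it can be evaluated by adding $K+1$ integers of $O(K\log(K+2))$ bits and reading the sign. This takes $O(K^2\log(K+2))$ gates. Finally, a circuit with $g$ gates reads $O(g)$ cuts, so $j,K=O(g)$.

(ii) We use Shannon's counting argument. Represent each threshold function $\theta$ on $\{-1,1\}^n$ by an affine form that vanishes at no vertex. Choose $\delta\in(0,1)$ so that each of these finitely many forms has constant sign on every box $v+[-\delta,\delta]^n$ with $v\in\{-1,1\}^n$.

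For a tuple $(\theta_1,\dots,\theta_j)$, define a decision on $(x,t)\in\mathbb R^{n+1}$. It equals 1 exactly when both of the following hold:

- $1-\delta\le|x_i|\le1+\delta$ for all $i$;
- for some $a\in\{1,\dots,j\}$, we have $a\le t<a+1$ and $\theta_a(\operatorname{sign}x)=1$.

The decision is constant on the cells of the $4n+j+1$ displayed axis-parallel cuts, which are the same for all tuples. Using the $j$ affine forms as additional cuts gives a circuit with $O(n)$ gates.

Distinct tuples give decisions that differ on an open set. By (F3), there are at least $2^{jn(n-1)/2}$ such decisions. There are at most $\exp(O((G+1)\log(G+n)))$ circuits with at most $G$ gates on the common axis-parallel cuts. Since $j\le n$, some tuple requires $G=\Omega(jn^2/\log n)$. □
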